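\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Csum}{C_{\mathrm{sum}}}

\begin{document}
\title{Real Interference Alignment\\ by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof that, for $K\geq 2$, the $K$-user Gaussian Interference Channel (GIC) with constant real gains has $\frac{K}{2}$ Degrees-Of-Freedom (DOF) for almost every choice of the gains. Earlier proofs rest on Diophantine approximation on manifolds or on Hochman's theorem on self-similar measures. Here a union bound takes their place. Each transmitter draws many symbols from one fixed finite alphabet and adds them along randomly chosen real directions. Since the alphabet does not grow with the power, the arithmetic of the gains affects only a constant factor in the minimum distance. The proof covers every channel whose cross gains are nonzero and whose direct gains lie outside the field generated by the cross gains.
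\end{abstract}

\begin{IEEEkeywords}
Interference channels, interference alignment, degrees of freedom, probabilistic method.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{nterference} alignment makes the unwanted signals at a receiver overlap, so that together they take up little more room than one of them. The idea was developed for the $X$ channel by Maddah-Ali, Motahari, and Khandani \cite{MMK}. Cadambe and Jafar \cite{CJ} used it to achieve $\frac K2$ DOF in the $K$-user GIC with varying gains, which matches the upper bound of H{\o}st-Madsen and Nosratinia \cite{HN}.

For constant gains, Etkin and Ordentlich \cite{EO} achieved $\frac K2$ when the cross gains are rational and the direct gains are algebraic irrationals. Motahari, Oveis-Gharan, Maddah-Ali, and Khandani \cite{MOMK} then proved that the total DOF is $\frac K2$ for almost all real gains. Their transmitters send integer combinations of monomials in the gains. The hard step is to bound the minimum distance of the received constellation as the integers grow. For this they invoke the Khintchine-Groshev theorem on non-degenerate manifolds \cite{BKM,Ber}.

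Later proofs use self-similar inputs $\sum_k r^k u_k$, with symbols $u_k$ from a finite alphabet. The proof of Wu, Shamai, and Verd\'u \cite{WSV} computes information dimensions and still needs Diophantine approximation. Stotz and B\"olcskei \cite{SB} avoid the latter by taking a generic $r$ and applying a deep theorem of Hochman \cite{Hoch}. This gives an explicit sufficient condition on the gains, which G\"ul, Stotz, Jafar, B\"olcskei, and Shamai \cite{GSJBS} relaxed using the same tool.

In this paper, we replace the powers $r^k$ by independent random numbers. The required distance bound then follows from a union bound, and everything else needs only counting and textbook information theory. We obtain the main theorem of \cite{MOMK}, together with the sufficient condition of \cite{GSJBS}.

\begin{theorem}\label{main}
Let $K\geq2$. For Lebesgue-almost every matrix $(h_{ij})$ of constant real gains, the $K$-user GIC has total DOF $\frac K2$. More precisely, this is so whenever the cross gains $h_{ij}$, $i\neq j$, are nonzero and no direct gain $h_{ii}$ belongs to the field $\mathbb F$ that they generate over $\mathbb Q$.
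\end{theorem}

\begin{remark}
Several parts of the argument are borrowed. The monomials come from \cite{CJ,MOMK}, and the stacking of symbols from a fixed alphabet follows \cite{WSV,SB}. The growth argument in Section~\ref{sec k-user} is that of \cite[Lemma~1]{GSJBS}. Theorem~\ref{distance} is the standard estimate behind the easy, linear case of Groshev's theorem; Niesen and Maddah-Ali \cite{NM} apply estimates of this kind to the gains of the $X$ channel. Wang \cite{Wang} multiplies a fixed number of streams by random constants, but still decodes through the Khintchine-Groshev theorem. The step that is new, to our knowledge, is to let the number of random directions grow with the power while the alphabet stays fixed.
\end{remark}

\section{Real Interference Alignment with Random Directions}
The scheme has three parts:
\begin{enumerate}
\item A finite alphabet that aligns the interference when there is no noise.
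\item Random directions that carry many symbols of this alphabet in one channel use.
\item An ordinary random code that removes the remaining errors.
\end{enumerate}
This section treats the last two. Logarithms are to base~2.

The multiple access example of \cite{MOMK} illustrates the idea. Let $y=x_1+\alpha x_2+\beta x_3+z$, where $1,\alpha,\beta$ are rationally independent, and take inputs in $\{0,\ldots,Q-1\}$. The noiseless outputs are distinct, so they have a minimum distance $\delta>0$. If $Q$ grows with the power, one must know how fast $\delta$ decays, and this is a Diophantine problem.

Suppose instead that $Q$ is fixed and User $j$ sends a multiple of $\mathbf t\cdot\mathbf u_j$, where $\mathbf u_j\in\{0,\ldots,Q-1\}^M$. The vector of directions $\mathbf t$ is common to all users, so the channel acts on each of the $M$ coordinates separately. The difference between the outputs of two distinct inputs is then a multiple of $\mathbf t\cdot\mathbf v$. Here $\mathbf v$ is one of at most $(2Q)^{3M}$ vectors, each with a coordinate of size at least $\delta$. One choice of $\mathbf t$ handles all of them.

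\begin{theorem}\label{distance}
Let $\delta>0$, and let $\cV\subset\mathbb R^M$ be a finite nonempty set in which every vector has a coordinate of absolute value at least $\delta$. Then some $\mathbf t\in[0,1]^M$ satisfies
\begin{equation}
|\mathbf t\cdot\mathbf v|\geq\frac{\delta}{4|\cV|}\qquad\text{for all }\mathbf v\in\cV.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Draw $\mathbf t$ uniformly from $[0,1]^M$. Fix $\mathbf v\in\cV$ and an index $k$ with $|v_k|\geq\delta$. Given the other coordinates of $\mathbf t$, the inequality fails only for $t_k$ in an interval of length at most $1/(2|\cV|)$. The probability that it fails for some $\mathbf v$ is therefore at most $\frac12$.
\end{IEEEproof}

In the example, an amplitude of about $(2Q)^{3M}/\delta$ thus carries $M\log Q$ bits per user. As $M\to\infty$ the constant $\delta$ drops out, leaving $\frac{\log Q}{3\log 2Q}$ DOF per user. This is close to $\frac13$ for large $Q$. A relation such as $\beta=\alpha^2$ needs no special treatment.

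We now carry out this argument in full for the $K$-user GIC
\begin{equation}\label{model}
y_i=h_{ii}x_i+\sum_{j\neq i}h_{ij}x_j+z_i,\qquad 1\leq i\leq K,
\end{equation}
with standard Gaussian noise. Let $\Csum(P)$ be its sum capacity under the power constraint $P$, as defined in Section~\ref{sec model}. We write $\cU-\cU$ for the set of differences of elements of $\cU$.

We use Shannon's random coding theorem in the following form \cite[Sec.~7.7]{CT}. On a discrete memoryless channel, draw all letters of a codebook independently from a fixed input law. If the rate is below the mutual information under that law, then the error probability, averaged over codebooks, tends to zero as the block length grows.

\begin{theorem}\label{basic}
Let $\cU,\cU'\subset\mathbb R$ be finite sets with $|\cU|\geq2$. Suppose that for every $i$:
\begin{description}
\item[C1] If $a_1,\ldots,a_K\in\cU-\cU$, then both $a_i$ and $\sum_{j\neq i}h_{ij}a_j$ belong to $\cU'$.
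\item[C2] If $a,b\in\cU'$ and $a\neq0$, then $h_{ii}a+b\neq0$.
\end{description}
Then
\begin{equation}\label{ratio}
\liminf_{P\to\infty}\frac{\Csum(P)}{0.5\log P}\geq\frac K2\cdot\frac{\log|\cU|}{\log|\cU'|}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $B=|\cU'|$, which is at least $2$ by C1. Let $\delta>0$ be the least of the finitely many numbers $|h_{ii}a+b|$ in C2, over all $i$.

\emph{Signaling.} For an integer $M\geq1$, let
\[
\cV=\{h_{ii}\mathbf a+\mathbf b:\ 1\leq i\leq K,\ \mathbf a,\mathbf b\in(\cU')^M,\ \mathbf a\neq\mathbf 0\}.
\]
Then $|\cV|\leq KB^{2M}$. In any coordinate where $\mathbf a$ is nonzero, $h_{ii}\mathbf a+\mathbf b$ has absolute value at least $\delta$. Take $\mathbf t$ from Theorem~\ref{distance} and set $A=8KMB^{2M}/\delta$, so that
\begin{equation}\label{gap}
A\,|\mathbf t\cdot\mathbf v|\geq2M\qquad\text{for all }\mathbf v\in\cV.
\end{equation}
Transmitter $j$ sends
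\[
x_j=A\,\mathbf t\cdot\mathbf u_j,\qquad\mathbf u_j\in\cU^M.
\]
Every such input satisfies $x_j^2\leq P_M$, where
\[
P_M=(cM^2B^{2M})^2,\qquad c=\frac{8K}{\delta}\max_{u\in\cU}|u|.
\]

\emph{Decoding.} Consider two tuples $(\mathbf u_j)_{j=1}^K$ and $(\mathbf u'_j)_{j=1}^K$ with $\mathbf u_i\neq\mathbf u'_i$. Their noiseless outputs at Receiver $i$ differ by
\[
A\,\mathbf t\cdot\Big[h_{ii}(\mathbf u_i-\mathbf u'_i)+\sum_{j\neq i}h_{ij}(\mathbf u_j-\mathbf u'_j)\Big].
\]
By C1, the vector in brackets lies in $\cV$. By (\ref{gap}), the two outputs are at least $2M$ apart. Receiver $i$ picks a tuple whose noiseless output is nearest to $y_i$ and keeps its $i$th entry $\hat{\mathbf u}_i$. This estimate is correct whenever $|z_i|<M$, so by Chebyshev's inequality it is wrong with probability at most $M^{-2}$. For independent uniform $\mathbf u_1,\ldots,\mathbf u_K$, Fano's inequality gives
\[
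I(\mathbf u_i;\hat{\mathbf u}_i)\geq\rho_M:=(1-M^{-2})M\log|\cU|-1.
\]

\emph{Rates.} Let the users draw independent codebooks with independent uniform letters from $\cU^M$. Averaged over the other codebooks, the link $\mathbf u_i\to\hat{\mathbf u}_i$ is a discrete memoryless channel. At any common rate below $\rho_M$, the expected sum of the $K$ error probabilities therefore tends to zero. Some fixed choice of codebooks does at least as well. Hence $\Csum(P)\geq K\rho_M$ whenever $P\geq P_M$.

For large $P$, choose $M$ with $P_M\leq P<P_{M+1}$. Since $c$ and $B$ do not depend on $M$,
\[
\frac{\Csum(P)}{0.5\log P}\geq\frac{KM\log|\cU|-O(1)}{2M\log B+O(\log M)}.
\]
Letting $P\to\infty$ proves (\ref{ratio}).
\end{IEEEproof}

\begin{remark}
The directions $\mathbf t$ are part of the code. They depend on the gains and on $P$, and they are the same in every channel use. No common randomness or channel variation is needed. The proof does not estimate $\delta$, so it gives no rate of convergence that is uniform in the gains.
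\end{remark}

\section{Proof of the Main Theorem}

\subsection{System Model}\label{sec model}
In the channel (\ref{model}), the gains are real, constant, and known to all nodes. The noises are standard Gaussian and independent across receivers and time. The messages $W_1,\ldots,W_K$ are independent and uniform. Transmitter $i$ maps $W_i$ to a codeword $\mathbf x_i\in\mathbb R^N$ with $\|\mathbf x_i\|^2\leq NP$, and Receiver $i$ estimates $W_i$ from its $N$ outputs. The sum capacity $\Csum(P)$ is the supremum of $R_1+\cdots+R_K$ over the rates achievable with vanishing error probability. The total DOF is
\begin{equation}\label{dof}
r_{\mathrm{sum}}=\lim_{P\to\infty}\frac{\Csum(P)}{0.5\log P}.
\end{equation}

The condition in Theorem~\ref{main} holds almost everywhere. Indeed, let $\mathbf g=(g_1,\ldots,g_d)$ list the $d=K(K-1)$ cross gains. A matrix that violates the condition lies on a hyperplane $g_k=0$, or on a graph $h_{ii}=f(\mathbf g)$ for some rational function $f$ with rational coefficients. There are countably many such sets, and each has measure zero by Fubini's theorem.

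From now on we fix gains that satisfy the condition. We show that the limit (\ref{dof}) exists and equals $\frac K2$.

\subsection{$K$-user Gaussian Interference Channel: $\text{DOF}\leq\frac K2$}
This bound is known \cite{HN,CJ}, and we include a proof for completeness. Fix $i\neq j$ and a sequence of codes with vanishing error probability. Define the vectors of length $N$
\begin{align*}
S&=h_{ii}\mathbf x_i+h_{ij}\mathbf x_j+\mathbf z_i,\\
S'&=h_{ij}\mathbf x_j+\mathbf z_i,\\
T&=h_{jj}\mathbf x_j+\mathbf z_j.
\end{align*}
Give Receiver $i$ all messages except $W_i$ and $W_j$, and give Receiver $j$ all messages except $W_j$. After subtracting the known codewords, they observe $S$ and $T$ respectively. By Fano's inequality and the identity $I(W_j;S')=I(W_j;S|W_i)$,
\begin{align*}
N&(R_i+R_j)-o(N)\\
&\leq I(W_i;S)+I(W_j;T)\\
&\leq I(W_i;S)+I(W_j;S')+I(W_j;T|S')\\
&=I(W_i,W_j;S)+I(W_j;T|S').
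\end{align*}
The Gaussian law maximizes entropy for a given variance, so the first term is at most $\frac N2\log(1+(h_{ii}^2+h_{ij}^2)P)$. For the second, put $\lambda=h_{jj}/h_{ij}$, so that $T-\lambda S'=\mathbf z_j-\lambda\mathbf z_i$. With $\mathsf h$ denoting differential entropy,
\begin{align*}
I(W_j;T|S')&=\mathsf h(T-\lambda S'|S')-\mathsf h(\mathbf z_j)\\
&\leq\tfrac N2\log(1+\lambda^2).
\end{align*}
Thus $R_i+R_j\leq0.5\log P+O(1)$ for $P\geq1$, with a constant that depends only on the gains. Summing over the $K$ pairs $(1,2),(2,3),\ldots,(K,1)$ counts each rate twice and gives
\begin{equation}\label{upper}
\limsup_{P\to\infty}\frac{\Csum(P)}{0.5\log P}\leq\frac K2.
\end{equation}

\subsection{$K$-user Gaussian Interference Channel: Achieving $\text{DOF}=\frac K2$}\label{sec k-user}
It remains to supply alphabets for Theorem~\ref{basic}. Write $\mathbf g^{\mathbf s}=g_1^{s_1}\cdots g_d^{s_d}$, and for $n\geq1$ let
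\[
\cU_n=\Big\{\sum_{\mathbf s\in\{0,\ldots,n-1\}^d}\!\!q_{\mathbf s}\,\mathbf g^{\mathbf s}:\ q_{\mathbf s}\in\mathbb Z,\ |q_{\mathbf s}|\leq(2K)^n\Big\}.
\]
These representations need not be unique. We take $\cU=\cU_n$ and $\cU'=\cU_{n+1}$.

An element of $\cU_n-\cU_n$ is a sum of the same form with coefficients of size at most $2(2K)^n$, so it lies in $\cU_{n+1}$. Multiplying it by a cross gain raises one exponent by one. A sum of $K-1$ such products therefore has exponents at most $n$ and coefficients of size at most $2(K-1)(2K)^n\leq(2K)^{n+1}$. It too lies in $\cU_{n+1}$, and C1 holds.

Next, $\cU_{n+1}\subset\mathbb F$. An equation $h_{ii}a+b=0$ with $a,b\in\cU_{n+1}$ and $a\neq0$ would give $h_{ii}=-b/a\in\mathbb F$. Hence C2 holds.

Put $\ell_n=\log|\cU_n|$. The set $\cU_n$ contains $0$ and $1$, and counting the choices of coefficients gives
\begin{equation}\label{growth}
1\leq\ell_n\leq n^d\log\big(2(2K)^n+1\big)=O(n^{d+1}).
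\end{equation}
If some $\theta<1$ satisfied $\ell_n/\ell_{n+1}\leq\theta$ for all $n$, then $\ell_n\geq\theta^{1-n}$ would grow exponentially, contrary to (\ref{growth}). So Theorem~\ref{basic}, applied for each $n$, yields
\[
\liminf_{P\to\infty}\frac{\Csum(P)}{0.5\log P}\geq\frac K2\,\sup_{n\geq1}\frac{\ell_n}{\ell_{n+1}}\geq\frac K2.
\]
Together with (\ref{upper}), this proves Theorem~\ref{main}.\hfill\IEEEQED

\end{document}
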